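# A Square-Root Law for Adversary-Resilient Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much experience an agent needs to become optimally resilient to an adversary who tampers with its perception. The agent acts in an unknown Markov decision process with $S$ states, $A$ actions and horizon $H$. At each step, with probability $\eta$, an omniscient adversary chooses what the agent sees, which allows $C=\eta H$ corruptions per episode on average. We show that, up to polynomial factors, the number of episodes needed to come within $\varepsilon$ of the best worst-case success probability is
$$A^{\Theta(\min\{C,\sqrt C\}/\varepsilon)}.$$
This holds when $H^{-1/2}\le\varepsilon\le 1/16$, $\eta^3H\le\varepsilon^2$, and $S,A$ are polynomially large in $H$. For all $\eta\le1/4$, our bounds give an exact threshold: at fixed accuracy, polynomially many episodes suffice if and only if $\eta=O(1/H)$. In particular, any constant rate of adversarial corruption makes learning super-polynomially hard, although fixed noise of the same rate does not.

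## 1 Introduction

Reinforcement learners increasingly act through sensors that other parties can manipulate. Åslund, El Mhamdi, Guerraoui and Maurer [1] therefore placed resilience to such an adversary beside safe exploration and safe interruptibility as a basic safety requirement. They modelled the threat by *infected* Markov decision processes (MDPs), and suggested studying history-based policies and attacks on the agent's beliefs. Their convergence theorem assumes that the infection does not occur during learning. This leaves the central question open: can an agent learn to be optimally resilient *while it is under attack*, and at what cost?

Picture a delivery drone whose position fix is spoofed once in a thousand readings. At the end of each flight, it learns whether it landed safely. Almost everything it sees is true, so one might expect learning to be nearly as easy as with a slightly noisy sensor. We show that this expectation fails on long flights. An adversary can use rare lies to conceal the benefit of a better policy completely, for super-polynomially many flights. We also show how long such concealment can last.

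**Previous work.** State-adversarial MDPs were formalised by Zhang et al. [2]. Kaplowitz et al. [3] compute their history-dependent equilibria when the model is known. Corruption-robust learning [4, 5, 6] treats unknown models, but its regret bounds contain a term at least linear in the total corruption. They give no guarantee once every episode suffers a constant amount of corruption. If observations instead pass through a fixed noisy channel that is correct with probability at least $3/4$, the problem is an undercomplete POMDP, which can be learned from polynomially many episodes [7].

Exponential lower bounds are known for stronger opponents. Examples are an attacker who replaces every observation [8], and a hidden second player in a partially observable Markov game [9]. Schlisselberg et al. [10] obtain bounds exponential in the number of adversarial steps. In their model, states are observed correctly, transitions are attacked at fixed steps, and the benchmark is the best policy in hindsight. Our benchmark is the maximin value. It is learnable in polynomially many episodes when states are observed [11, 12], and general complexity measures for robust decision making appear in [12, 13]. To our knowledge, the complexity under a small rate of adversarial observations had not been determined.

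**Contributions.** We reach the square-root law in five steps. In Section 3, we define infected MDPs with a corruption rate. In Section 4, we prove the lower bound, using an adversary that stores unused corruption in the state of the environment. In Section 5, we show that an agent that can predict its observations accurately enough already earns the maximin value. In Section 6, we turn this into a learning guarantee. In Section 7, we combine the two bounds. Section 8 lists what remains open. The proofs are in the Supplementary Material.

## 2 Background

**Definition 2.1.** An *episodic MDP* $M$ has $S$ states, $A\ge2$ actions, an initial distribution, transition kernels $P_t(\cdot|s,a)$ for $t=1,\dots,H$, and a distinguished goal state. An episode *succeeds* if $s_{H+1}$ is the goal.

At step $t$ the agent receives a *report* $o_t$ of the state and chooses an action $a_t$. A *history at time $t$* is a sequence $g=(o_1,a_1,\dots,o_{t-1},a_{t-1})$. We write $goa$ for its extension by $(o,a)$. A *policy* assigns a distribution over actions to each history and current report. The *record* of an episode consists of its reports, its actions, and a truthful bit indicating success.

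Throughout, $\|\cdot\|$ is total variation distance, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3 Infected MDPs with a corruption rate

We bound the probability of a wrong observation in the infected MDPs of [1], and let the adversary choose that observation adaptively.

**Definition 3.1.** ($\eta$-infected MDP) Let $\eta>0$. At each step an independent coin, hidden from the agent, lands heads with probability $\eta$. On tails, $o_t=s_t$. On heads, the adversary reports any state it likes. The adversary knows $M$, the agent's algorithm, the current state and the entire past. Its strategy is called an *attack*.

*Remark.* Equivalently, an attack is any randomised reporting rule that is truthful with conditional probability at least $1-\eta$ at every step.

**Definition 3.2.** The *robust value* of $M$ is
$$V^\star(M)=\max_{\text{policy}}\ \min_{\text{attack}}\ \mathbb P(\text{success}).$$
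The *regret* over $K$ episodes is $KV^\star(M)$ minus the expected number of successes. Let $K^\star(\varepsilon)$ be the least $K\ge1$ for which some agent has regret at most $\varepsilon K$ for every $M$ and every attack. The agent knows $S,A,H,\eta,\varepsilon$ and $K$.

No policy can guarantee more than $V^\star(M)$, even with knowledge of $M$. We write
$$C=\eta H,\qquad \Gamma=\min\{C,\sqrt C\}.$$

## 4 Attacks that save their budget

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. If $\eta\le1/4$, $H^{-1/2}\le\varepsilon\le1/16$ and $S,A\ge H^6$, then*
$$K^\star(\varepsilon)\ge A^{c\lambda-1},\qquad \lambda=\min\Big\{\frac{\Gamma}{\varepsilon},\ \Big(\frac{H}{\eta^2\varepsilon^2}\Big)^{1/5}\Big\}.$$

The usual hard instance for partial observability is a combination lock with hidden progress [14]. It cannot be used directly, since anything stored in the state is reported correctly most of the time.

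In our instance the agent repeatedly copies a random symbol, which the environment occasionally erases. A secret key at each step makes erasure slightly less likely. Certain copying errors also cause an erasure at the *next* step. By provoking these errors, the adversary keeps a reserve of corruption.

When the agent plays a correct key, the adversary draws on this reserve, so that all visible probabilities stay exactly as they were. Wrong keys let the reserve recover. A policy that knows all the keys soon exhausts it, whereas a learner must guess many keys in a short window before it sees any effect. The proof is in Supplementary Material A.

## 5 Resilience from predictability

Under attack, the agent may never identify $M$. We show that predicting its own records is enough.

**Definition 5.1.** A *scenario* is a finitely supported distribution over MDPs, together with a one-episode attack on each of them. Let $\mathbb P^\pi_M$ be the law of the record under policy $\pi$ in $M$, and let $\mathbb P^\pi=\mathbb E_M\mathbb P_M^\pi$. The scenario is *$\delta$-predictable* if $\mathbb E_M\|\mathbb P^\pi_M-\mathbb P^\pi\|\le\delta$ for every $\pi$.

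**Theorem 5.1.** *Let $0<\varepsilon\le1/2$ and $L=\min\{H,\lceil(\Gamma+\eta C)/\varepsilon\rceil\}$. There is a $\delta$ with $1/\delta\le(SAH/\varepsilon)^{O(1)}A^{O(L)}$ such that every $\delta$-predictable scenario satisfies*
$$\mathbb E_MV^\star(M)\le\max_\pi\mathbb P^\pi(\text{success})+O(\varepsilon).$$

The difficulty is that $\pi$ in Definition 5.1 cannot depend on $M$. The optimal policy of $M$ may follow histories on which the predictions are useless. We show that the adversary could return such a policy to well-predicted histories every $O(L)$ steps.

An abrupt return costs $O(\eta)$ in value, for a total of $O(C/L)$. A gradual return moves a fraction $\rho$ of the probability mass per step, and its main cost is quadratic in $\rho$. This replaces $C/L$ by $C/(\varepsilon L^2)$, which is the source of the square root. The proof is in Supplementary Materials B and C.

## 6 Learning under attack

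If records are not predictable, some policy yields information about $M$. This can happen only a limited number of times.

**Theorem 6.1.** *For all $S,A,H,\eta,K$ and $0<\varepsilon\le1/2$, with $L$ as above, there is an agent whose regret for every MDP and every attack is at most*
$$\varepsilon K+(SAH/\varepsilon)^{O(1)}A^{O(L)}\log(2K).$$
*Consequently, $K^\star(\varepsilon)\le(SAH/\varepsilon)^{O(1)}A^{O((\Gamma+\eta C)/\varepsilon)}$.*

The proof is in Supplementary Material D.

## 7 The square-root law

We can now state the main result.

**Theorem 7.1.** *Let $H^{-1/2}\le\varepsilon\le1/16$, $S,A\ge H^6$ and $\eta^3H\le\varepsilon^2$. Then, up to factors $(SAH/\varepsilon)^{O(1)}$,*
$$K^\star(\varepsilon)=A^{\Theta(\min\{C,\sqrt C\}/\varepsilon)}.$$

*Proof.* The last hypothesis implies $\eta\le1/4$. It is equivalent to $\sqrt C/\varepsilon\le(H/(\eta^2\varepsilon^2))^{1/5}$, so $\lambda=\Gamma/\varepsilon$. It also gives $\eta\sqrt C\le1$, so $\eta C\le\Gamma$. Apply Theorems 4.1 and 6.1. □

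The boundary of polynomial learnability does not need the hypothesis $\eta^3H\le\varepsilon^2$.

**Theorem 7.2.** *Fix $\varepsilon\le1/16$. Let $H\to\infty$ with $H^6\le S,A\le H^{O(1)}$ and $\eta=\eta(H)\le1/4$. Then $K^\star(\varepsilon)$ is polynomially bounded in $H$ if and only if $\eta H$ is bounded. For fixed $\eta>0$, $K^\star(\varepsilon)\ge A^{\Omega(H^{1/5})}$.*

*Proof.* If $C$ is bounded, so is the exponent in Theorem 6.1. Otherwise, $\lambda\ge\min\{\Gamma,H^{1/5}\}$ is unbounded. For fixed $\eta$, this minimum is eventually $H^{1/5}$. □

## 8 Concluding remarks

The cost of learning resilience is governed by the number of corruptions per episode. Theorem 4.1 applies to every agent, so no choice of exploration strategy, memory or interruption scheme avoids it.

Several questions remain. When $\eta^3H>\varepsilon^2$, our exponents do not match: for constant $\eta$ and $\varepsilon$, the truth lies between $H^{1/5}$ and $H$. The agent of Theorem 6.1 comes from solving a very large finite game, and we make no claim of computational efficiency. Finally, that agent addresses resilience only. Combining it with the other two requirements of [1] is open.

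## A The lower bound

We prove Theorem 4.1. The notation introduced here is local to this section.

**Parameters.** Let $L=\lfloor c'\lambda\rfloor$ for a small absolute constant $c'$, and let $c=c'/20$. If $L=0$ there is nothing to prove. Otherwise, put
$$\gamma=\frac{\min\{\eta,1/L\}}{100},\quad h=\frac\gamma\eta,\quad \kappa=\frac{\gamma}{20L},\quad n=\lceil1/\kappa\rceil,\quad m=\lceil12\sqrt{\gamma H}\rceil,\quad B=\Big\lfloor\frac A{4n}\Big\rfloor .$$
Then $h\le1/100$, $\gamma\le1/400$ and $5\gamma^2\le\kappa\le\gamma/20$.

The hypotheses give $H\ge256$ and $L\le c'H$. Since $\lambda\ge1$, we have $C\ge\varepsilon$ and so $1/\eta\le H^{3/2}$. Hence $n\le2001H^{5/2}$, $4n\le A^{11/16}$ and $B\ge\max\{2^{14},A^{1/4}\}$.

For small enough $c'$,
$$h\min\{\gamma H,\sqrt{\gamma H}\}\ge4160\,\varepsilon L.$$
Indeed, the left side is at least $\Gamma/10^4$ if $\eta L\le1$, and it equals $\sqrt H/(1000\eta L^{3/2})$ otherwise. Using $m\le13\max\{1,\sqrt{\gamma H}\}$ and $\varepsilon\ge H^{-1/2}$, we obtain
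$$\kappa hH\ge16\varepsilon m,\qquad \kappa hH\ge16\gamma.\tag{1}$$

**The MDPs.** Let $G=\mathbb Z_4\times\mathbb Z_n$ and $u=(1,0)$. Apart from the goal and a failure state, states are pairs $(k,z)$. Here $k\in\{-m,\dots,m\}$ is a *counter*, and $z$ is either a *symbol* in $G$ or the *erasure* $\bot$. Initially $k=0$ and $z$ is uniform in $G$.

An action is a *key* $b\in\{1,\dots,B\}$ together with a *guess* $y\in G$. This uses at most $S$ states and $A$ actions. Spare states are unreachable, and spare actions are duplicates.

The *error* is $e=y-z$ if $z\in G$, and is a fresh uniform element of $G$ if $z=\bot$. Let $\ell(0)=0$, $\ell(\pm u)=h/2$, and $\ell(e)=h$ otherwise.

A step $t<H$ is *active* if $|k|<m$. For $\theta\in\{1,\dots,B\}^{H}$, an active step of $M_\theta$ has the following outcomes, where $z'$ is a fresh uniform symbol.

| Next state | Probability given $e$ |
|---|---|
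| $(k-1,z')$ | $\ell(e)$ |
| $(k+1,z')$ | $\gamma+\kappa h$ |
| $(k,\bot)$ | $\dfrac{\mathbf 1[e=\pm u]}{2(1-\eta)}+3\kappa\,\mathbf 1[b\ne\theta_t]$ |
| $(k,z')$ | the remainder |

At other steps $t<H$ the state stays fixed. Step $H$ leads to the goal with probability $\frac12+\frac{k}{2m}$, and otherwise to failure. The *reference MDP* $M_0$ is the same, with $\mathbf 1[b\neq\theta_t]$ replaced by $1$.

Put $X_t=k_t-(1-\eta)h\mathbf 1[z_t=\bot]$. At an active step, its expected increment given the state, action and error is
$$h\Big(\eta+\kappa-\mathbf 1[e\ne0]+(1-\eta)\mathbf 1[z=\bot]-3\kappa(1-\eta)\mathbf 1[b\ne\theta_t]\Big).\tag{2}$$

**Lemma A.1.** $V^\star(M_\theta)\ge\frac12+\frac3{16}\min\{\kappa hH/m,\,1\}$.

*Proof.* Play the key $\theta_t$ and guess the reported symbol, guessing arbitrarily if none is reported. Fix any attack. If $z_t\in G$, then $e\neq0$ has conditional probability at most $\eta$. By (2), the conditional drift of $X$ is therefore at least $\kappa h$ at each active step, whether or not $z_t=\bot$.

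At every time, $\mathbb P(z_t=\bot)\le\eta$. The counter thus moves with probability at most $2\gamma+2\eta h=4\gamma$, and
$$\mathbb E(X_{t+1}-X_t)^2\le8\gamma+4h^2\eta\le9\gamma.$$

Decompose $X_H$ into a martingale part and the non-negative accumulated drift. By Chebyshev's inequality, the martingale part has absolute value below $m/2$ with probability at least $3/4$. On this event there are two cases. If all steps $t<H$ are active, the accumulated drift is at least $\kappa hH/2$. Otherwise $|X_H|=m$, and the accumulated drift is at least $m/2$. Hence $\mathbb Ek_H\ge\mathbb EX_H\ge\frac38\min\{\kappa hH,m\}$. □

**The reference attack.** Call an action at an active step *contrary* if a symbol was reported and the guess differs from it. A step is *ordinary* if it does not immediately follow a contrary action.

The reference attack always reports the counter and real erasures truthfully, and it is entirely truthful when $|k|=m$. In the remaining cases it treats a symbol $z$ as follows.

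- At an ordinary step it reports $z+f$. The independent offset $f$ takes the values $0,u,2u,3u$ with probabilities $1-\eta+\kappa,\ \gamma/2,\ \eta-\kappa-\gamma,\ \gamma/2$.
- After a contrary action it reports $\bot$ with probability $\eta/2$, and $z$ otherwise.

**Lemma A.2.** *In $M_0$ under the reference attack, every policy succeeds with probability at most $\frac12+\gamma/m$.*

*Proof.* We show that the expectation of $X_t+\gamma\mathbf 1[\text{action }t-1\text{ was contrary}]$ does not increase. Only active steps need checking. Condition on the past, on $k_t$, on whether $z_t=\bot$, and on the current report and action.

If $z_t=\bot$, the action is not contrary, and (2) has mean at most $h(\frac1{4n}-\kappa)\le0$.

If $z_t\in G$, then (2) has mean at most $h(\eta-\kappa-\mathbb P(e\neq0))$. Since $z_t$ is uniform, the offset is independent of the reported symbol. There are three cases.

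- For a contrary action, $\mathbb P(e\ne0)\ge1-\eta$, so the mean is at most $h(2\eta-1)\le-\gamma$.
- For a non-contrary action at an ordinary step, $\mathbb P(e\neq0)=\eta-\kappa$, so the mean is at most $0$.
- For a non-contrary action after a contrary one, the mean is at most $\gamma$, and the indicator drops to zero.

Thus $\mathbb EX_{H-1}\le0$. Finally, the conditional mean of $k_H-X_{H-1}$ is at most $\gamma+\kappa h$ if $z_{H-1}\in G$, and it equals $\kappa h+h/(2n)$ if $z_{H-1}=\bot$. So $\mathbb Ek_H\le2\gamma$. □

Call an episode *lucky for $\theta$* if, for some $w>3L$, it has $w$ consecutive steps of which more than $w/7$ satisfy $b_t=\theta_t$.

**Lemma A.3.** *There is an attack on $M_\theta$ such that, under every policy, each record that is not lucky has the same probability as in $M_0$ under the reference attack.*

*Proof.* We build the attack step by step. Like the reference attack, it reports the counter and real erasures truthfully, and it is truthful when $|k|=m$.

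Let $x_t$ be the probability of $z_t=\bot$ in $M_\theta$, given the history and $k_t$. Let $\bar x_t$ be the corresponding reference probability, and put $D_t=\bar x_t-x_t$. We maintain the invariants
$$D_t\ge0\ \text{ at ordinary steps},\qquad |D_t|\le\gamma,\ \ \bar x_t\le\tfrac34\ \text{ at other steps}.\tag{3}$$
Initially $x_1=\bar x_1=0$.

*Reports at an ordinary step.* Put
$$\delta_t=2\Big[\frac{(1-\eta)D_t}{1-\bar x_t}-\kappa\Big]_+.$$
If $\delta_t>\gamma$, the attack gives up and is truthful for the rest of the episode. Otherwise it reports a symbol $z$ as $\bot$ with probability $D_t/(1-x_t)$. When it does not do so, it reports $z+f$, where the law of $f$ is the reference law plus $\frac{\delta_t}2(1,-1,1,-1)$. A symbol is then reported truthfully with probability
$$\frac{1-\bar x_t}{1-\bar x_t+D_t}\Big(1-\eta+\kappa+\frac{\delta_t}2\Big)\ge1-\eta .$$

*Reports after a contrary action.* Put $\delta_t=0$. Report a symbol as $\bot$ with probability
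$$\frac{D_t+\frac\eta2(1-\bar x_t)}{1-\bar x_t+D_t},$$
and truthfully otherwise. This probability lies in $[0,\eta]$, by (3) and $\gamma\le\eta/100$.

In both cases $\bot$ is reported with its reference probability, and reported symbols are uniform. So the report has the reference law.

*Transitions.* Given the report $\bot$, the error is uniform in both processes. Given a reported symbol $o$, the error is $y-o+f$. For every $\Delta\in G$,
$$\sum_{j=0}^3(-1)^j\ell(\Delta+ju)=0.$$
Changing the offset law therefore leaves the law of the next counter unchanged.

Let $I_t=\mathbf 1[b_t=\theta_t]$. The probability that the next state is erased falls short of its reference value by
$$3\kappa I_t+\frac{\iota\,\delta_t}{2(1-\eta)}.\tag{4}$$
Here $\iota=1$ if the guess equals the reported symbol, $\iota=0$ if $\bot$ was reported, and $|\iota|\le1$ for a contrary action.

If the counter moves, then $x_{t+1}=\bar x_{t+1}=0$. If it does not, $D_{t+1}$ is (4) divided by $1-\mu$, where $\mu$ is the conditional probability of a move. Again there are three cases.

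- If the guess equals the reported symbol, then $\mu\le3\gamma$ and $\bar x_{t+1}\le\gamma$. Hence $\delta_{t+1}\le[(1+5\gamma)(\delta_t+6\kappa I_t)-2\kappa]_+$.
- If $\bot$ was reported, then $\mu\le1/50$ and $\bar x_{t+1}\le\gamma$. Hence $\delta_{t+1}\le[7\kappa I_t-2\kappa]_+$.
- If the action is contrary, then $\mu\le1/50$, $\bar x_{t+1}\le3/4$ and $|D_{t+1}|\le\gamma$.

This proves (3). Since $5\gamma\delta_t\le\kappa$, in all cases
$$\delta_{t+1}\le[\delta_t+7\kappa I_t-\kappa]_+ .$$
As $\gamma=20L\kappa$, the attack gives up only after a window of $w$ steps with $N$ correct keys and $7N-w>20L$. Such an episode is lucky. Finally, the law of the success bit depends only on the truthfully reported counter. □

*Proof of Theorem 4.1.* Fix a sequence of keys, and draw $\theta$ uniformly. Since $B\ge2^{14}$, the sequence is lucky with probability at most
$$H\sum_{w>3L}2^wB^{-w/7}\le2HB^{-L/5}.$$
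Run any agent for $K$ episodes in the reference process, which does not depend on $\theta$. By averaging, there is a $\theta$ for which some episode is lucky with probability at most $2KHB^{-L/5}$. By Lemma A.3, this also bounds the total variation distance between the two $K$-episode interactions.

By (1), the bounds of Lemmas A.1 and A.2 differ by at least $\frac18\min\{\kappa hH/m,1\}\ge2\varepsilon$. So the regret in $M_\theta$ exceeds $\varepsilon K$ unless
$$K\ge\frac{\varepsilon B^{L/5}}{2H}\ge A^{L/20-1/2}\ge A^{c\lambda-1}.\qquad\square$$

## B Moving probability between histories

Fix an MDP and a one-episode attack, with $\eta\le1/4$ and $0<\varepsilon\le1/2$.

For a history $g$ at time $t$, let $\nu_g$ be the conditional law of $s_t$. For $t\le H$, let $J_g$ be the conditional law of $(s_t,o_t)$, and let $q_g$ be that of $o_t$. These laws do not depend on the policy. Writing $P_t^a$ for the transition matrix of action $a$, we have
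$$J_g(s,s)\ge(1-\eta)\nu_g(s),\qquad\|q_g-\nu_g\|\le\eta,\qquad q_g(o)\nu_{goa}=J_g(\cdot,o)P_t^a .\tag{5}$$
If $q_g(o)=0$, choose $\nu_{goa}$ arbitrarily and continue with truthful reports. Then (5) holds at every history.

For a policy $\pi$ governing steps $t,\dots,H$, let $\alpha^\pi(s)$ be its worst-case success probability from $s_t=s$, before the report. Put $\varphi(x)=x-\varepsilon x(1-x)$. On $[0,1]$ this function is convex, increasing and $2$-Lipschitz. For a non-negative measure $\nu$, define
$$F_t(\nu)=\sup_\pi\sum_s\nu(s)\varphi(\alpha^\pi(s)).$$
The function $F_t$ is monotone and positively homogeneous. On probability measures it takes values in $[0,1]$ and is $1$-Lipschitz.

Write $F(g)=F_t(\nu_g)$. Then $V^\star(M)\le F(\emptyset)+\varepsilon/4$. For any function $f$ of histories, we abbreviate
$$f(go)=\max_af(goa).$$

The first lemma is a quantitative form of the splitting argument of Aumann and Maschler [15]. The curvature of $\varphi$ makes a small excess of corruption cost only its square.

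**Lemma B.1.** *Let $t\le H$. Write a probability measure as $\nu=\sum_i\mu_i$, where each $\mu_i\ge0$ carries a report $o_i$. Suppose $0\le\xi\le1$ and $\sum_{i:o_i\ne s}\mu_i(s)\le(1+\xi)\eta\,\nu(s)$ for all $s$. Then*
$$F_t(\nu)\le\sum_i\max_aF_{t+1}(\mu_iP_t^a)+2\eta\xi^2/\varepsilon .$$

*Proof.* Fix $\pi$, and let $\pi_{oa}$ be its continuation after $(o,a)$. Put
$$\beta_o(s)=\sum_a\pi(a|o)\sum_{s'}P_t(s'|s,a)\,\alpha^{\pi_{oa}}(s').$$
By Jensen's inequality, $\sum_s\mu_i(s)\varphi(\beta_{o_i}(s))\le\max_aF_{t+1}(\mu_iP_t^a)$.

Fix $s$, and let $\Delta=\beta_s(s)-\min_o\beta_o(s)$ and $f=(1+\xi)\eta\le1/2$. Then $\alpha^\pi(s)=\beta_s(s)-\eta\Delta$. By hypothesis, $\sum_i\mu_i(s)\varphi(\beta_{o_i}(s))$ is at least $\nu(s)$ times
$$\begin{aligned}(1-f)\varphi(\beta_s(s))+f\varphi(\beta_s(s)-\Delta)&=\varphi(\alpha^\pi(s)-\xi\eta\Delta)+\varepsilon f(1-f)\Delta^2\\&\ge\varphi(\alpha^\pi(s))-2\xi\eta\Delta+\varepsilon\eta\Delta^2/2\\&\ge\varphi(\alpha^\pi(s))-2\eta\xi^2/\varepsilon .\end{aligned}$$
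Sum over $s$ and take the supremum over $\pi$. □

The second lemma moves roughly a fraction $\rho$ of the mass from one history to another.

**Lemma B.2.** *Let $g,g^*$ be histories at the same time $t\le H$. Put $q=q_g$, $q^*=q_{g^*}$ and $D=\|\nu_g-\nu_{g^*}\|$. There are numbers $m\in[0,1]$, $z(o)\in[-1,2]$ and $k(o)\in[0,1]$ satisfying*
$$\sum qz=1-m\le D+2\eta,\qquad\sum q|z|\le D+7\eta,$$
$$m\le\sum q^*k\le m+\eta D,\qquad\sum q^*(1-k)\le D+\eta,$$
*such that, for all $0\le\rho\le1/2$,*
$$F(g)\le\sum_oq(o)\big(1-\rho+\rho z(o)\big)F(go)+\rho\sum_oq^*(o)k(o)F(g^*o)+8\eta\rho^2/\varepsilon .$$

*Proof.* Write $\nu,J$ and $\nu^*,J^*$ for the laws at $g$ and $g^*$. Let $k(s)=\min\{1,\nu(s)/\nu^*(s)\}$, with $k(s)=1$ if $\nu^*(s)=0$. Then $\sum\nu^*(1-k)=D$, so (5) gives $\sum q^*(1-k)\le D+\eta$.

Put $J'(s,o)=\min\{k(s),k(o)\}J^*(s,o)$. Let $\nu'$ be its state marginal and $m$ its total mass. Then $\nu'\le k\nu^*\le\nu$, and
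$$\sum q^*k-m=\sum_{s,o}J^*(s,o)\,[k(o)-k(s)]_+\in[0,\eta D].$$
In particular, $1-m\le D+2\eta$.

Let $N(s,o)=J(s,o)/\nu(s)$ and $y(s)=1-\nu'(s)/\nu(s)\in[0,1]$. If $\nu(s)=0$, use the identity row and $y(s)=0$. In the maximum norm, $I-N$ has operator norm at most $2\eta\le1/2$. Hence $Nz=y$ has a solution with $|z|\le2$ and $|z-y|\le4\eta$. It satisfies $\sum qz=\sum\nu y=1-m$, and
$$\sum q|z|\le\sum\nu y+5\eta\le D+7\eta.$$

Apply Lemma B.1 to the measures $(1-\rho+\rho z(o))J(\cdot,o)$ and $\rho J'(\cdot,o)$, both carrying the report $o$. The first family sums to $\nu-\rho\nu'$, and the second to $\rho\nu'$. The misreported mass at $s$ is at most $(1+\rho)\eta\nu(s)+\rho\eta\nu(s)$, so we may take $\xi=2\rho$. The claim follows from (5), homogeneity, monotonicity and $J'(\cdot,o)\le k(o)J^*(\cdot,o)$. □

## C Predictable scenarios

We prove Theorem 5.1.

Suppose first that $L=H$ or $\eta>1/24$, so that $H=O(L)$. Let $\pi^{\rm uni}$ choose actions uniformly. For every $M$ and $\pi$,
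$$\|\mathbb P_M^\pi-\mathbb P^\pi\|\le A^H\|\mathbb P_M^{\pi^{\rm uni}}-\mathbb P^{\pi^{\rm uni}}\|.$$
Applying this to a maximin policy of each $M$ shows that $\delta=\varepsilon A^{-H}$ suffices. From now on, $L<H$ and $\eta\le1/24$.

**Step 1: comparing histories.** Use the notation of Section B for each $M$. Let $p_g$ be the law of the next report given $g$ under $\mathbb P^\pi$. It does not depend on $\pi$, and we choose it arbitrarily at impossible histories. At *terminal* histories, those at time $H+1$, let $p_g$ and $q_g$ be the laws of the success bit. Put
$$\tau_M(g)=\|q_g^M-p_g\|,\qquad\bar\tau=\mathbb E_M\tau_M,\qquad\tau=\tau_M+\bar\tau .$$
If $g$ is at time $t$ and ends in $(o,a)$, put $d(g)=\mathbb E_M\|\nu_g^M-P^M_{t-1}(\cdot|o,a)\|$. Let $d(\emptyset)=0$.

For each $M$ and each $g$ at time $t\le H$, equation (5) gives
$$\sum_oq_g(o)\max_a\|\nu_{goa}-P_t(\cdot|o,a)\|\le\sum_o\big(q_g(o)-J_g(o,o)\big)\le\eta.$$
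Replace $q_g$ by $p_g$, average over $M$, and change back to the $q_g$ of a given $M$. This yields
$$\sum_oq_g(o)\,d(go)\le\eta+\tau(g).\tag{6}$$

Also $\|\nu_g-p_g\|\le\eta+\tau_M(g)$. Suppose $g$ ends in $(o,a)$. Averaging shows that $p_g$ is within $\eta+\bar\tau(g)+d(g)$ of $\mathbb E_MP^M_{t-1}(\cdot|o,a)$. Hence, if $g$ and $g^*$ have the same time and the same last pair,
$$\|\nu_g-\nu_{g^*}\|\le4\eta+\tau(g)+\tau(g^*)+d(g)+d(g^*).\tag{7}$$

**Step 2: a value function independent of $M$.** Let $\zeta=\varepsilon/H$ and $T=HSA(1+1/\zeta)^3$. At terminal histories, put $W(g)=p_g(\text{success})$. Working backwards, let $Q(g)$ and $\sigma^2(g)$ be the mean and variance of $W(go)$ for $o\sim p_g$.

The *type* of a non-terminal $g$ consists of its time, its last pair, and the values $Q(g),\sigma^2(g),d(g)$ rounded down to multiples of $\zeta$. There are at most $T$ types. A type is *common* if some policy $\pi$ reaches it with $\mathbb P^\pi$-probability at least $\varepsilon/T$. Treating the other types optimistically, in the manner of R-max [16], define
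$$W(g)=\begin{cases}\min\{1,\ Q(g)+2\varepsilon\sigma^2(g)\}&\text{if the type of }g\text{ is common},\\1&\text{otherwise.}\end{cases}$$

Let $\pi$ be greedy for $W$. Since $Q\le W\le1$, under $\mathbb P^\pi$ we have
$$\mathbb E\big[(1-W(g_{t+1}))^2\,\big|\,g_t\big]\ge(1-W(g_t))^2+\sigma^2(g_t).$$
Thus $\mathbb E\sum_t\sigma^2(g_t)\le1$. The expected number of visits to uncommon types is at most $\varepsilon$. Telescoping gives
$$W(\emptyset)\le\mathbb P^\pi(\text{success})+3\varepsilon.\tag{8}$$

**Step 3: well-predicted histories.** Choose $\delta$ by
$$\sqrt\delta=\frac{\varepsilon\zeta}{132\,T(H+1)(2A)^{2L+1}}.$$
For each common type, fix a policy that witnesses that it is common and that acts uniformly from the time of that type onwards. Call $M$ *good* if $\|\mathbb P^\pi_M-\mathbb P^\pi\|\le\sqrt\delta$ for all these policies. By Markov's inequality, $M$ is good with probability at least $1-T\sqrt\delta\ge1-\varepsilon$. By (8), it suffices to prove that $F(\emptyset)\le W(\emptyset)+O(\varepsilon)$ for each good $M$. Fix one.

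Put $R_{-1}=0$ and
$$R_j(g)=\tau(g)+2\sum_oq_g(o)R_{j-1}(go),$$
omitting the sum at terminal histories. Then $R_j(g)$ is at most $(2A)^j$ times the expected sum of $\tau$ from $g$ onwards, under uniform actions in $M$.

For every model $M'$, policy $\pi$ and time $t$, the triangle inequality bounds the $\mathbb P^\pi$-expectation of $\tau_{M'}(g_t)$ by $2\|\mathbb P_{M'}^\pi-\mathbb P^\pi\|$. Since $0\le\tau\le2$, under each of our fixed policies the $\mathbb P^\pi_M$-expectation of $\tau(g_t)$ is at most $4\sqrt\delta+2\delta\le6\sqrt\delta$. Moreover, that policy reaches its type with $\mathbb P_M^\pi$-probability at least $\varepsilon/(2T)$.

So each common type contains a history $g^*$ with
$$R_{2L+1}(g^*)\le\zeta/11.\tag{9}$$
Fix one such history, and call it the *anchor* of the type. The empty history is its own anchor.

**Step 4: three one-step bounds.** For a level $e\ge0$, put $x(g)=[F(g)-W(g)-e]_+$. At terminal histories, $x\le\tau$. Say that $e$ is *valid from time $t_0$* if every anchor at a time $\ge t_0$ satisfies
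$$\sum_oq_{g^*}(o)\,x(g^*o)\le\zeta .$$

The bounds (10)–(12) below are trivial if $W(g)=1$ or $e>1$. In proving them we may therefore assume that $e\le1$, that $g$ has an anchor $g^*$, and that $W(g)=Q+2\varepsilon\sigma^2$. Unmarked quantities refer to $g$, and starred ones to $g^*$. We repeatedly use $F(go)\le W(go)+e+x(go)$.

*No transfer.* Lemma B.1 with $\xi=0$ gives $F(g)\le\sum_o q(o)F(go)$. Hence, for every $e$ and every non-terminal $g$,
$$x(g)\le\tau+\sum_oq(o)\,x(go).\tag{10}$$

Now let $e$ be valid from $t_0\ge2$, and let $g$ be non-terminal at a time $\ge t_0$. By (7) and (9),
$$D:=\|\nu_g-\nu_{g^*}\|\le4\eta+2d+\tau+2\zeta .$$

*Abrupt transfer.* We have $F(g)\le F(g^*)+D$ and $F(g^*)\le Q^*+e+2\zeta\le Q+e+3\zeta$. Hence
$$x(g)\le4\eta+2d+\tau+5\zeta.\tag{11}$$

*Gradual transfer.* Let $0\le\rho\le\varepsilon$ and $\chi=\rho^2/\varepsilon+\rho\eta\le1$. Take $m,z,k$ from Lemma B.2, and put $\omega=1-\rho+\rho z$. Then $0\le\omega\le1+\rho$ and $\sum q\omega=1-\rho m$.

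Centre $W(go)$ at $Q$ and $W(g^*o)$ at $Q^*$. The inequalities $|ab|\le\varepsilon a^2+b^2/(4\varepsilon)$ and $z^2\le2|z|$ give
$$\sum_oq\,\omega\,W(go)\le(1-\rho m)Q+\varepsilon\sigma^2+2\tau+\frac{\rho^2(D+7\eta)}{2\varepsilon},$$
$$\rho\sum_oq^*k\,W(g^*o)\le\rho(m+\eta D)Q^*+\varepsilon\sigma^{*2}+2\tau^*+\frac{\rho^2(D+\eta)}{4\varepsilon}.$$
The terms $2\tau$ and $2\tau^*$ pay for replacing $q$ by $p$ in the means and variances. Substitute into Lemma B.2, and use validity and the equality of types:
$$x(g)\le\sum_oq\,\omega\,x(go)+2\rho\eta D+\frac{\rho^2(D+12\eta)}\varepsilon+2\tau+5\zeta .$$
With the bound on $D$, this becomes
$$x(g)\le\sum_oq\,\omega\,x(go)+16\chi\eta+4\chi d+4\tau+9\zeta,\tag{12}$$
where $1-m\le6\eta+2d+\tau+2\zeta$.

**Step 5: choosing the transfer rates.** Let $e$ be valid from $t_0\ge2$. For $0\le j\le L$, we construct $u_j,w_j\ge0$ with $v_j:=u_j+3\eta w_j\le10\eta$ such that
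$$x(g)\le u_j+w_jd(g)+11(j+1)\zeta+11R_j(g)\tag{13}$$
at all times $\ge t_0$. Terminal histories satisfy this automatically. By (11), we may take $u_0=4\eta$ and $w_0=2$.

For the inductive step, insert (13) into (12). We have $w_j\le10/3$ and $1+\rho\le3(1-\rho m)$. So (6) gives
$$\begin{aligned}\sum_oq\,\omega\,\big(u_j+w_jd(go)\big)&\le(1-\rho m)v_j+5\tau\\&\le(1-\rho+6\rho\eta)v_j+2\rho v_jd+6\tau+2\zeta .\end{aligned}$$
Thus (13) holds for $j+1$ with
$$u_{j+1}=(1-\rho+6\rho\eta)v_j+16\chi\eta,\qquad w_{j+1}=2\rho v_j+4\chi .$$
Since $\eta\le1/24$,
$$v_{j+1}\le(1-\rho/2)v_j+28\eta\,(\rho^2/\varepsilon+\rho\eta).$$

If $v_j<224\eta^2$, choose $\rho=0$, so that $v_{j+1}=v_j$. Otherwise choose $\rho=\varepsilon v_j/(224\eta)\le\varepsilon$. Then $v_{j+1}\le v_j-\varepsilon v_j^2/(896\eta)$, so $1/v_{j+1}\ge1/v_j+\varepsilon/(896\eta)$. It follows that
$$v_L\le\max\Big\{224\eta^2,\ \frac{896\eta}{1+\varepsilon L}\Big\}.\tag{14}$$

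**Step 6: moving back $L$ steps.** Starting from (13) with $j=L$, apply (10) $L$ times, using (6) in the first application. At all times $\ge t_0-L$ we obtain
$$x(g)\le v_L+11(L+1)\zeta+11R_{2L}(g).\tag{15}$$
By (9), the level $e+v_L+11(L+1)\zeta$ is therefore valid from time $t_0-L$.

The level $0$ is vacuously valid from time $H+1$. After $\lceil H/L\rceil\le2H/L$ rounds, (15) covers the empty history. With (9) and (14), this gives
$$F(\emptyset)-W(\emptyset)\le O\Big(\frac{\eta C}{L}+\frac{C}{L(1+\varepsilon L)}+H\zeta\Big).$$
The first and last terms are at most $\varepsilon$. The middle term is at most $\min\{C/L,\ C/(\varepsilon L^2)\}\le\varepsilon$, because $L\ge\Gamma/\varepsilon$. This proves Theorem 5.1. □

## D The learning agent

We prove Theorem 6.1 by combining minimax duality with an entropy bound, a method due to earlier work on bandits and partial monitoring (see [17, 18]).

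Let $N=K^2(H+1)S$, and let $\mathcal M$ be the set of MDPs whose probabilities are all multiples of $1/N$. Then $\log|\mathcal M|=O(S^2AH\log N)$. Every distribution on states can be rounded to this grid within distance $S/N$. For a fixed agent and a fixed reporting strategy, coupling the transitions shows that rounding changes the regret by at most $2$. So it suffices to treat $M\in\mathcal M$.

There are finitely many deterministic agents and finitely many deterministic $K$-episode attacks. Randomised ones are mixtures of these. By the minimax theorem, it suffices to find a good agent for each prior on pairs of an MDP in $\mathcal M$ and an attack.

Fix such a prior. Given the past records and $M$, the adversary's behaviour in the next episode is a randomised one-episode attack. The posterior therefore defines a scenario. With $\delta$ from Theorem 5.1, the agent acts as follows.

1. If the scenario is $\delta$-predictable, it plays a policy maximising $\mathbb P^\pi(\text{success})$. By Theorem 5.1, its conditional expected regret in this episode is $O(\varepsilon)$.
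2. Otherwise it plays a policy with $\mathbb E_M\|\mathbb P_M^\pi-\mathbb P^\pi\|>\delta$. By the inequalities of Pinsker and Jensen, the conditional mutual information between $M$ and the new record is at least $2\delta^2$.

By the chain rule, the total information about $M$ is at most $\log|\mathcal M|$. The expected number of episodes of the second kind is therefore at most $\log|\mathcal M|/(2\delta^2)$, and each contributes at most $1$ to the regret. Hence the regret is at most
$$O(\varepsilon K)+\frac{\log|\mathcal M|}{2\delta^2}+2 .$$

Dividing $\varepsilon$ by a suitable absolute constant changes $L$ by at most a constant factor and gives the stated regret bound. The bound on $K^\star(\varepsilon)$ follows by applying it with $\varepsilon/2$ and taking $K$ large enough that the second term is at most $\varepsilon K/2$. □
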